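# A One-Round Construction of Optimal Coresets for Low-Dimensional Geometric Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\varepsilon$-coreset for the geometric median of $P\subset\mathbb R^d$ is a weighted point set that reproduces $\sum_{p\in P}\|p-c\|$ up to a factor $1\pm\varepsilon$ for every $c\in\mathbb R^d$. Afshani and Schwiegelshohn showed that $\tilde O(2^{O(d)}\varepsilon^{-d/(d+1)})$ input points suffice, and that the exponent is optimal. We give short, self-contained proofs of both statements. The construction compresses the input only once, which also removes all logarithmic factors from the size. The lower bound holds even when the coreset may use points outside the input.

## 1. Introduction

A data set that is too large to be processed repeatedly can often be replaced by a small weighted summary that answers the same queries approximately. Such summaries are called coresets. When the answer to a query is a sum over the data, coresets of disjoint parts can be merged, so one construction serves the offline, streaming and distributed settings alike.

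A basic example is the geometric median. Given a finite set $P\subset\mathbb R^d$, a set $S$ with non-negative weights $w_p$ is an *$\varepsilon$-coreset* of $P$ if

$$\Big|\sum_{p\in P}\|p-c\|-\sum_{p\in S}w_p\|p-c\|\Big|\le\varepsilon\sum_{p\in P}\|p-c\|\qquad\text{for all }c\in\mathbb R^d.\tag{1}$$

Its *size* is $|S|$. We assume $0<\varepsilon<1$ throughout, since the empty set satisfies (1) when $\varepsilon\ge1$.

Size $\tilde O(\varepsilon^{-2})$ is achievable in every dimension (Cohen-Addad et al., 2021). This was lowered to $\tilde O(\varepsilon^{-3/2})$ in the plane (Braverman et al., 2022), and then to $\tilde O(\sqrt d/\varepsilon)$ in $\mathbb R^d$ and $\tilde O(\varepsilon^{-1/2})$ on the line (Huang et al., 2023). Afshani & Schwiegelshohn (2024) determined the exponent in every fixed dimension. They construct coresets of size $\tilde O(2^{O(d)}\varepsilon^{-d/(d+1)})$ deterministically, and give a nearly matching lower bound for coresets that are subsets of $P$.

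### 1.1. Our Contribution

We give a simpler proof of their main theorem, in the following slightly stronger form.

**Theorem 1.1.** *There is a deterministic algorithm that, given $n$ points $P\subset\mathbb R^d$ and $\varepsilon$, computes an $\varepsilon$-coreset $S\subseteq P$ of size at most $2^{9d+7}\varepsilon^{-d/(d+1)}$. It runs in time $2^{O(d)}n\log(2/\varepsilon)$ on a real RAM.*

The proof uses only linear algebra and calculus, and relies on no earlier coreset construction. We also give a direct proof of the lower bound.

**Theorem 1.2.** *For every $d$ and $\varepsilon$ there is a set $P\subset\mathbb R^d$ such that every $\varepsilon$-coreset $S\subset\mathbb R^d$ of $P$ has size at least $\varepsilon^{-d/(d+1)}/(2000\,d^{5/2})$.*

The earlier lower bound proof suppresses factors exponential in $d$ and requires $S\subseteq P$. Its authors asked whether this requirement can be dropped, and Theorem 1.2 shows that it can. For fixed $d$, the optimal size is therefore $\Theta(\varepsilon^{-d/(d+1)})$ with or without it.

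### 1.2. Related Work

The closest work is Afshani & Schwiegelshohn (2024), and we know of no other proof of their theorem. We keep their central idea, which is to cancel low-order Taylor terms of the distance inside the cells of a quad-tree. The grid instance for the lower bound, and its connection to the energy inequality of Alexander (1990), are also theirs.

Our other tools are classical. Reducing a measure to few atoms while keeping its moments goes back to Carathéodory and to Tchakaloff (1957). Preserving moments cell by cell is a standard technique for approximating zonoids (Bourgain & Lindenstrauss, 1988; Matoušek, 1996), and appears in $\ell_p$-subspace sketches (Li et al., 2023). Wagner (1992) used quadrature formulas to approximate distance sums for the uniform measure on a sphere. Our splitting rule is of the kind introduced by Birman & Solomjak (1967). The weighted inversion in Section 3.2 is the Kelvin transform of potential theory (Landkof, 1972). It does the job of the ring decompositions in Braverman et al. (2022) and Huang et al. (2023).

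Lemma 4.1 is a variant of Alexander's inequality. For other treatments of such inequalities, see Ball (1992) and Chazelle et al. (1995). Our proof writes the distance as a superposition of bump functions over all scales, as Fefferman & de la Llave (1986) did for the Coulomb potential.

Guarantees weaker than (1) can be met by uniform sampling. See Carmel et al. (2026) for recent bounds of this type.

### 1.3. Notations

A *weighted set* is a finitely supported function $\mu:\mathbb R^d\to[0,\infty)$. Its size is the number of points in its support. We write

$$|\mu|=\sum_p\mu(p),\qquad \operatorname{cost}_\mu(c)=\sum_p\mu(p)\|p-c\|.$$

A *reweighting* of $\mu$ is a weighted set whose support is contained in that of $\mu$.

Let $V$ be the volume of the unit ball in $\mathbb R^d$. The function $e^{-\|x\|^2/2}$ has integral $(2\pi)^{d/2}$ and is at least $e^{-d/2}$ on the ball of radius $\sqrt d$, so

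$$d^{d/2}\,V\le(2\pi e)^{d/2}\le5^d.\tag{2}$$

### 1.4. Organization and a Summary of Our Techniques

The original proof shrinks the input gradually. It starts from a coreset of size $\mathrm{poly}(1/\varepsilon)$ taken from the literature. In each round it builds a quad-tree with three types of leaves, shows by a charging argument that many points lie in usable leaves, and applies a partial coloring to the smaller half of those leaves. A packing lemma bounds the error from above and the cost from below. Finally, the errors are accumulated over polylogarithmically many rounds.

Three observations replace these steps.

1. *A cell can be compressed all at once* (Section 2). If the new weights are non-negative and have the same sum as the old ones, the Taylor remainder is controlled by the weight of the cell, however many points are discarded. No partial coloring, rounds or initial coreset are needed.
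2. *One splitting rule suffices* (Section 3.1). We split a cell when its weight times the square root of its diameter is too large. The number of cells is then bounded by a geometric series, and the total error by a single integral. No leaf types, charging or packing lemma are needed.
3. *Inversion turns additive error into relative error* (Section 3.2). It maps the far points into the unit ball. The only lower bound on the cost that we then need comes from the triangle inequality.

Section 4 proves the lower bound and is independent of the rest.

## 2. Additive Error in a Single Cube

We first reduce the points in one cube to $2^{O(d)}$ points, with an error that decays quickly away from the cube. Let $F=\binom{3d+2}{d}\le2^{3d+2}$ be the dimension of the space of $d$-variate polynomials of degree at most $2d+2$.

**Lemma 2.1.** *Let $\mu$ be a weighted set in a closed cube $Q$ of diameter $\delta$. One can compute a reweighting $\nu$ of size at most $F$ such that for every $c\in\mathbb R^d$,*

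$$|\operatorname{cost}_\mu(c)-\operatorname{cost}_\nu(c)|\le|\mu|\,\frac{(2\delta)^{d+2}}{R^{d+1}},\qquad\text{where }R=\delta+\operatorname{dist}(c,Q).$$

*Proof.* We use Carathéodory's elimination. While more than $F$ points have positive weight, take $F+1$ of them. Find a non-zero vector $\lambda$ on these points such that $\sum_p\lambda_pg(p)=0$ for all polynomials $g$ of degree at most $2d+2$. Taking $g=1$ shows that some $\lambda_p$ is positive. Subtract from the weights the largest multiple of $\lambda$ that keeps them non-negative. This removes at least one point. We end with a reweighting $\nu$ of size at most $F$ such that

$$\sum_p\nu(p)g(p)=\sum_p\mu(p)g(p)\qquad\text{whenever }\deg g\le2d+2.\tag{3}$$

In particular, $|\nu|=|\mu|$.

Now fix $c$. Every $x\in Q$ satisfies $0\le R-\delta\le\|x-c\|\le R$. Hence the quadratic polynomial $u(x)=1-\|x-c\|^2/R^2$ satisfies $0\le u\le\min(1,2\delta/R)$ on $Q$. For $u\in[0,1]$, the binomial series gives $\sqrt{1-u}=1-\sum_{j\ge1}a_ju^j$ with $a_j\ge0$ and $\sum_ja_j=1$. So on $Q$,

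$$\|x-c\|=R\sqrt{1-u(x)}=R\Big(1-\sum_{j=1}^{d+1}a_ju(x)^j\Big)-e(x),\qquad 0\le e(x)\le R\Big(\frac{2\delta}R\Big)^{d+2}.$$

By (3), the polynomial part contributes equally to the two costs. The sums $\sum_p\mu(p)e(p)$ and $\sum_p\nu(p)e(p)$ both lie between $0$ and $|\mu|R(2\delta/R)^{d+2}$, which therefore bounds their difference. $\square$

## 3. Building the Coreset

We first obtain an additive guarantee for points in a bounded region, and then reduce the general case to it.

### 3.1. A Coreset for Bounded Inputs

**Lemma 3.1.** *Let $\mu$ be a weighted set in $[-1,1]^d$ with $|\mu|\le1$. One can compute a reweighting $\nu$ of size at most $2^{9d+4}\varepsilon^{-d/(d+1)}$ such that $|\operatorname{cost}_\mu(c)-\operatorname{cost}_\nu(c)|\le\varepsilon$ for all $c\in\mathbb R^d$.*

*Proof.* **Construction.** Let $m=\lceil30\,\varepsilon^{-1/(d+1)}\rceil$. Cut $[-1,1]^d$ into $N=m^d$ congruent cubes, each of diameter $h=2\sqrt d/m$. As long as some cube, of diameter $\delta$ say, has weight greater than

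$$\frac1N\sqrt{\frac h\delta},\tag{4}$$

split it into $2^d$ congruent subcubes. A point on a common boundary is assigned to just one of the cubes containing it. Apply Lemma 2.1 to the points of each final cube, and let $\nu$ be the sum of the results.

**Bounding the size.** The cubes of diameter $2^{-k}h$ hold disjoint sets of points, and those that are split have weight more than $2^{k/2}/N$. So at most $2^{-k/2}N$ of them are split. Summing over $k\ge0$, the process stops after fewer than $4N$ splits and leaves at most $2^{d+2}N$ cubes. Since $m\le32\,\varepsilon^{-1/(d+1)}$, the size of $\nu$ is at most $2^{d+2}NF\le2^{9d+4}\varepsilon^{-d/(d+1)}$.

**Bounding the additive error.** Fix $c$, and consider the decreasing function

$$\psi(r)=\frac{\min(h,r)^{3/2}}{r^{d+1}},\qquad r>0.$$

Let $Q$ be a final cube, with $\delta$ and $R$ as in Lemma 2.1. Its weight is at most (4), so its error is at most

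$$\frac{2^{d+2}\sqrt h}{N}\cdot\delta^d\cdot\frac{\delta^{3/2}}{R^{d+1}}
\;\le\;\frac{2^{d+2}\sqrt h}{N}\cdot\delta^d\,\psi(R)
\;\le\;\frac{2^{d+2}\sqrt h}{N}\cdot d^{d/2}\int_Q\psi(\|x-c\|)\,dx.$$

The first inequality uses $\delta\le\min(h,R)$. The second uses $\delta^d=d^{d/2}\operatorname{vol}(Q)$ and $\|x-c\|\le R$ on $Q$. The final cubes have disjoint interiors, so their integrals add up to at most

$$\int_{\mathbb R^d}\psi(\|x-c\|)\,dx=dV\int_0^\infty\frac{\min(h,r)^{3/2}}{r^2}\,dr=3dV\sqrt h.$$

By (2), the total error is at most

$$12\,d\,10^d\,\frac hN=\frac{24\,d^{3/2}\,10^d}{m^{d+1}}\le\Big(\frac{30}m\Big)^{d+1}\le\varepsilon.\qquad\square$$

### 3.2. A General Coreset

For $x\ne0$, let $x^*=x/\|x\|^2$ be its inverse in the unit sphere. Squaring both sides verifies that

$$\|p-c\|=\|p\|\,\|c\|\,\|p^*-c^*\|\qquad(p,c\ne0).$$

For a weighted set $\omega$ with $\omega(0)=0$, define $\omega^*$ by giving $p^*$ the weight $\|p\|\,\omega(p)$. Then $\omega^{**}=\omega$, and

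$$\operatorname{cost}_\omega(c)=\|c\|\operatorname{cost}_{\omega^*}(c^*)\qquad(c\neq0).\tag{5}$$

*Proof of Theorem 1.1.* Let $\mu$ give weight $1/n$ to each point of $P$, counted with multiplicity. If all points coincide, one point is an exact coreset. Otherwise, translate and scale so that

$$\sum_p\mu(p)\,p=0,\qquad\sum_p\mu(p)\|p\|=1.$$

The triangle inequality gives $\operatorname{cost}_\mu(c)\ge\|c\|$ and $\operatorname{cost}_\mu(c)\ge1-\|c\|$. Adding twice the first to the second,

$$1+\|c\|\le3\operatorname{cost}_\mu(c).\tag{6}$$

Write $\mu=\mu_1+\mu_2$, where $\mu_1$ holds the points with $\|p\|\le1$ and $\mu_2$ holds the rest. Both $\mu_1$ and $\mu_2^*$ lie in the unit ball and have total weight at most $1$. Apply Lemma 3.1 with accuracy $\varepsilon/3$ to each, and call the results $\nu_1$ and $\tau$.

Then $\nu_2=\tau^*$ is a reweighting of $\mu_2$. By (5),

$$|\operatorname{cost}_{\mu_2}(c)-\operatorname{cost}_{\nu_2}(c)|=\|c\|\,|\operatorname{cost}_{\mu_2^*}(c^*)-\operatorname{cost}_\tau(c^*)|\le\frac\varepsilon3\|c\|$$

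for $c\ne0$, and the bound extends to $c=0$ by continuity. By (6), $\nu=\nu_1+\nu_2$ satisfies

$$|\operatorname{cost}_\mu(c)-\operatorname{cost}_\nu(c)|\le\frac\varepsilon3(1+\|c\|)\le\varepsilon\operatorname{cost}_\mu(c).$$

So the weights $w_p=n\,\nu(p)$ satisfy (1). The size is at most $2\cdot2^{9d+4}(3/\varepsilon)^{d/(d+1)}\le2^{9d+7}\varepsilon^{-d/(d+1)}$.

For the running time, we may assume that $n$ exceeds this size bound, as otherwise we return $P$. Then $O(n)$ cubes are created. The threshold (4) reaches $1$ after $2\log_2N=O(d+\log(1/\varepsilon))$ levels, which bounds the depth of the subdivision. The eliminations solve at most $n$ linear systems in total, each of size $F\times(F+1)$. Altogether this takes time $2^{O(d)}n\log(2/\varepsilon)$. $\square$

## 4. Lower Bound

For a finitely supported function $\sigma:\mathbb R^d\to\mathbb R$, define its *energy*

$$E(\sigma)=-\sum_{x,y}\sigma(x)\sigma(y)\|x-y\|.$$

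We take $\sigma$ to be the difference between a grid and its coreset. The coreset guarantee makes the energy small, whereas every grid point that is far from the coreset adds a fixed amount to it.

### 4.1. An Energy Inequality

Call a point of the support of $\sigma$ *isolated* if all other points of the support are at distance at least $1/2$ from it. The next lemma does not require the whole support to be separated, which is what lets us handle arbitrary coreset points.

**Lemma 4.1.** *If $\sum_x\sigma(x)=0$, then*

$$E(\sigma)\ge\frac1{4(d+1)(d+2)}\sum_{a\text{ isolated}}\sigma(a)^2.$$

*Proof.* For $z\in\mathbb R^d$ and $r>0$, let $\phi_{z,r}(x)=\max(0,\,1-\|x/r-z\|)$. This function is positive exactly on an open ball of radius $r$. By translation and rotation invariance, the integral

$$\int_{\mathbb R^d}\big(\phi_{z,r}(x)-\phi_{z,r}(y)\big)^2dz$$

depends only on $t=\|x-y\|/r$. Call it $G(t)$. The integrand is at most $\min(1,t^2)$ and vanishes outside two unit balls, so $G(t)\le2V\min(1,t^2)$. Substituting $r=s\|x-y\|$ gives

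$$\int_0^\infty\!\!\int_{\mathbb R^d}\big(\phi_{z,r}(x)-\phi_{z,r}(y)\big)^2dz\,dr=\kappa\|x-y\|,\qquad 0<\kappa=\int_0^\infty G(1/s)\,ds\le4V.$$

Multiply by $-\sigma(x)\sigma(y)$ and sum over $x$ and $y$. Since $\sum_x\sigma(x)=0$, only the cross terms of the square survive:

$$\kappa E(\sigma)=2\int_0^\infty\!\!\int_{\mathbb R^d}\Big(\sum_x\sigma(x)\phi_{z,r}(x)\Big)^2dz\,dr.\tag{7}$$

An open ball of radius $r\le1/4$ that contains an isolated point contains no other point of the support. For such $r$, the integrand in (7) is therefore at least $\sum_{a\text{ isolated}}\sigma(a)^2\phi_{z,r}(a)^2$. Moreover,

$$\int_{\mathbb R^d}\phi_{z,r}(a)^2dz=dV\int_0^1(1-s)^2s^{d-1}ds=\frac{2V}{(d+1)(d+2)}.$$

Restricting (7) to $r\le1/4$ and using $\kappa\le4V$ proves the lemma. $\square$

### 4.2. A Lower Bound for Arbitrary Coresets

*Proof of Theorem 1.2.* Let $X=(500\,d^{5/2}\varepsilon)^{-d/(d+1)}$. It suffices to find an input whose coresets all have size at least $X/4$. A coreset of a non-empty set is non-empty, so we may assume $X\ge1$, and hence $\varepsilon\le1/500$.

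Let $n=\lfloor X\rfloor$. Let $P$ consist of any $n$ points of the grid $\{1,\dots,\lceil n^{1/d}\rceil\}^d$, and let $\mu$ give each of them weight $1$. The diameter of $P$ is at most $\sqrt d\,n^{1/d}$.

Suppose that $\nu$ is an $\varepsilon$-coreset of size at most $n/2$. Letting $\|c\|\to\infty$ in (1) shows that $(1-\varepsilon)n\le|\nu|\le(1+\varepsilon)n$. Rescale the weights so that $|\nu|=n$. The relative error is now at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$, and $\sigma=\mu-\nu$ sums to zero.

Each point of $\nu$ is at distance less than $1/2$ from at most one point of $P$. So at least $n/2$ points $a\in P$ are isolated and have $\sigma(a)=1$. Lemma 4.1 gives

$$E(\sigma)\ge\frac n{8(d+1)(d+2)}\ge\frac n{48d^2}.$$

On the other hand, the coreset guarantee and the symmetry of the distance give

$$\begin{aligned}
E(\sigma)&=\sum_x\sigma(x)\big(\operatorname{cost}_\nu(x)-\operatorname{cost}_\mu(x)\big)
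\le3\varepsilon\sum_x\big(\mu(x)+\nu(x)\big)\operatorname{cost}_\mu(x)\\
&=3\varepsilon\sum_{p\in P}\big(\operatorname{cost}_\mu(p)+\operatorname{cost}_\nu(p)\big)
\le9\varepsilon\sum_{p\in P}\operatorname{cost}_\mu(p)\le9\varepsilon\sqrt d\,n^{2+1/d}.
\end{aligned}$$

Together these imply $n^{1+1/d}\ge(432\,d^{5/2}\varepsilon)^{-1}$, contradicting $n\le X$. Every $\varepsilon$-coreset of $P$ thus has size greater than $n/2\ge X/4$. $\square$

## 5. Conclusion and Open Problems

An inversion, one splitting rule and Carathéodory's elimination give coresets of size $O(\varepsilon^{-d/(d+1)})$ for the geometric median in fixed dimension. This is optimal up to a constant factor, even among coresets with arbitrary points.

As in Afshani & Schwiegelshohn (2024), our upper bound carries a factor $2^{O(d)}$, which arises both from the subdivision and from the number of preserved moments. We leave open whether a polynomial in $d$ suffices. Our lower bound uses the non-negativity of the weights, which is part of the definition of a coreset. It does not address signed weights or general data structures.
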